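\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cD}{\mathcal{D}}

\title{How to iron out a landscape that hides a signal of growing dimension:
network averages and the low-degree threshold for finding a hidden direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biroli, Cammarota and Ricci-Tersenghi proposed to smooth a rough landscape by
averaging its gradient or Hessian over independent replicas. They expected these
averages to point towards a general low-rank signal of dimension $P$.
We study this problem for every symmetric signal tensor of fixed order, hidden in
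Gaussian noise and supported on a randomly rotated subspace of $\R^N$ of dimension
$P\le N^{1-\delta}$. It is governed by one number $\Theta$, the best signal to noise
ratio per vertex of a connected tensor network.
If $\Theta\ge N^{\varepsilon}$, a polynomial-time algorithm that does not know the
signal finds a direction in the subspace. If $\Theta\le N^{-\varepsilon}$, every
polynomial estimator of degree up to a small power of $N$ has vanishing overlap with
it. The same dichotomy holds for Gaussian multi-index classification with an
arbitrary link function, label noise bounded below, and polynomially many samples.
For positive mixtures of spikes, the averaged Hessian reaches the threshold at even
order, and a version of Averaged Gradient Descent reaches it at odd order if the
spikes are nonnegatively correlated. This threshold can lie a power of $N$ below the
unfolding scale. For general signals, no finite list of operator norms of networks
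determines it.
\end{abstract}

\section{Introduction}

In many estimation problems the signal is a small deformation of a rough random
landscape. The standard example is tensor PCA \cite{MR}, where one observes a rank-one
tensor $X$ of order $k$ on $\R^N$ plus Gaussian noise with entries of order one.
Gradient descent is believed to need $\|X\|\gtrsim N^{(k-1)/2}$, whereas tensor
unfolding works at $\|X\|\sim N^{k/4}$. Biroli, Cammarota and Ricci-Tersenghi
\cite{BCR} argued that the gap is closed by averaging the gradient ($k$ odd) or the
Hessian ($k$ even) over independent replicas, a method they called Averaged Gradient
Descent (AGD). Their aim was a general method. They concluded by predicting that the
same averages would point towards the subspace containing a $P$-dimensional signal,
and that the idea would extend to other problems of machine learning.

Here we ask at what strength an \emph{arbitrary} $P$-dimensional signal becomes
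visible to efficient algorithms, and whether averaging reaches that point.
Fix a subspace $E\subset\R^N$ of dimension $P\ge1$ and symmetric tensors
$X_j\in E^{\otimes j}$, $1\le j\le k$. Let $O$ be a Haar-distributed orthogonal matrix
and write $O\cdot X_j=O^{\otimes j}X_j$. In \textbf{Model I} we observe
\begin{equation}
Y_j=O\cdot X_j+W_j\quad(1\le j\le k),\qquad\text{equivalently}\qquad
H(x)=-\sum_{j}\langle Y_j,x^{\otimes j}\rangle .
\end{equation}
The $W_j$ are independent standard Gaussian elements of the spaces of symmetric
tensors, and $\|\cdot\|$ is the Euclidean norm. We set $X_j=0$ for $j>k$. The signal
is \emph{pure} if only $X=X_k$ is nonzero, with $k\ge3$. The task is to find a unit
vector close to the hidden subspace $OE$, whose projector we call $\Pi$.

For a pure signal with bounded $P$ the threshold is again $\|X\|\approx N^{k/4}$.
When $P$ is a power of $N$, the norms of $X$, of its unfoldings and of its partial
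traces can differ by powers of $N$, and there is no evident candidate for the
threshold. Detection is no guide either. For
$X=\sigma\sum_{i\le P}e_i^{\otimes k}$ with $k$ even, the full trace detects the signal
at $\sigma\gg N^{k/4}/P$, while we will see that low-degree recovery needs
$\sigma\ge N^{k/4-o(1)}$.

Our main result locates the threshold, up to a factor $N^{o(1)}$, for every signal
with $P\le N^{1-\delta}$. Above it, a single algorithm succeeds by averaging
\emph{products} of derivatives of the landscape over replicas. Below it, all
polynomials of degree up to a small power of $N$ fail. Such low-degree bounds are the
usual evidence of hardness for these problems, but they are not a proof against all
polynomial-time algorithms. The theorem also covers learning from many data points
with noisy binary labels. We then use it to decide the prediction of \cite{BCR} in
several cases. For positive mixtures of spikes (nonnegatively correlated if $k$ is
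odd), plain averaging is optimal in the sense above. For other signals arbitrarily
large networks are relevant.

\section{Related Works}

For one spike, the scale $N^{k/4}$ is reached by unfolding \cite{MR,BHH}, partial
traces \cite{HSSS}, Gaussian homotopy \cite{ADGM} and, recently, averaged annealed
Markov chains \cite{DS}. For low multilinear rank, recovery guarantees are known in
terms of singular values of the unfoldings \cite{ZX,LCC}. We show that for symmetric
signals of growing dimension these values do not determine the threshold.

Low-degree lower bounds for estimation were introduced by Schramm and Wein \cite{SW}.
The work closest to ours is that of Kunisky, Moore and Wein \cite{KMW}. They describe
equivariant polynomials by tensor networks and prove a reconstruction lower bound for
a rank-one signal of odd order; see \cite{FS} for general priors. For rank one these
bounds have a better dependence on the degree than ours. Wein \cite{Wein} treats
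decomposition with a growing number of random components, and Moitra and Wein
\cite{MW} use networks to design spectral algorithms. Our lower bound applies to every
signal, and it controls a quadratic overlap, so that symmetries of the signal do not
make it vacuous. Its proof uses integration by parts on the orthogonal group, as in the
Schwinger--Dyson equations of \cite{CGM}.

For multi-index models with bounded $P$, thresholds are given in \cite{Tro,DLB}, for
more general labels than ours and including the later stages of learning. The
low-degree bounds of \cite{DLB,LM} go through detection. Sums of a growing number of
nearly orthogonal features are studied in \cite{Oko}. We know of no earlier result
that covers every link function when $P$ grows polynomially.

\section{Network averages}

Let $u\sim\mathcal N(0,I_N)$ be a replica. Since $\E[u\otimes u]=I$, averaging over
$u$ contracts pairs of tensor indices. For a landscape of order $k$, the averaged
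gradient $\E\nabla H(u)$ ($k$ odd) and Hessian $\E\nabla^2H(u)$ ($k$ even) are thus
multiples of partial traces of $Y_k$. If several derivatives share replicas, the average
of their product is a tensor network, with one replica for each edge.

A \emph{network} $G$ is a finite multigraph, loops allowed, with $L(G)$ ordered
dangling edges called legs. Every vertex has degree at least one, counting legs.
We write $|G|$ for the number of vertices and $d(G)$ for the sum of their degrees.
The \emph{value} $G(X)\in E^{\otimes L(G)}$ is obtained by placing $X_j$ at each vertex
of degree $j$ and contracting along the edges. A connected network is \emph{open} if it
has a leg and \emph{closed} otherwise. Both words always imply connectedness. Define
\begin{equation}\label{eq:nu}
\nu_G=\frac{\|G(X)\|}{N^{(d(G)+L(G))/4}}\quad(G\text{ open}),\qquad
\Theta=\sup_{G\text{ open}}\nu_G^{1/|G|}.
\end{equation}
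The denominator is the size of the network when its vertices carry independent noise.
Note that $\Theta$ is proportional to the strength of the signal.

The same definitions apply to many data points. In \textbf{Model II} we observe $n$
pairs $(x_s,y_s)$, independent given $O$, with
\[
x_s\sim\mathcal N(0,I_N),\qquad y_s\in\{\pm1\},\qquad
\E[y_s\mid x_s,O]=\varphi(O^{\top}x_s).
\]
The link $\varphi$ is any measurable function of the projection on $E$ with
$|\varphi|\le1/2$; this bound is our assumption of label noise. Let $h_j$ be the Hermite
tensors, normalized so that $A\mapsto\langle h_j,A\rangle$ is an isometry from symmetric
tensors into Gaussian $L^2$. We set
\[
X_j=\sqrt n\;\E[\varphi(u)h_j(u)]\qquad(j\ge1),
\]
so that $X_j\in E^{\otimes j}$ and $\|X_j\|\le\sqrt n$.

In both models the data can be split into $D$ \emph{copies} $(Y_j^{(t)})_j$.
Given $O$, the copies are independent, and $Y^{(t)}_j$ has mean $O\cdot X_j$ and
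covariance at most $2D\,I$. In Model I, append $D-1$ fresh noise tensors to $Y_j$,
apply a $D\times D$ orthogonal matrix whose first column has all entries $D^{-1/2}$,
and multiply by $\sqrt D$; this is the noise injection used in \cite{ADGM}. For $j>k$
the copies are zero. In Model II with $n\ge D$, average $\sqrt n\,y_sh_j(x_s)$ over
$D$ disjoint batches of size $\lfloor n/D\rfloor$.

\begin{algorithm}[H]
\caption{Network averaging}\label{alg:net}
\DontPrintSemicolon
\KwIn{The data and an integer $D$}
Split the data into $D$ copies\;
\For{each open network $G$ with $d(G)\le D$}{
 $\widehat G\gets$ value of $G$ with a different copy at each vertex\;
 $\hat\nu_G\gets\|\widehat G\|/N^{(d(G)+L(G))/4}$\;}
Choose $G$ maximizing $\hat\nu_G^{1/|G|}$ and view $\widehat G$ as an
$N\times N^{L(G)-1}$ matrix\;
Draw a column with probability proportional to its squared norm\;
\Return{this column, normalized to a unit vector $\hat x$}
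\end{algorithm}

The choice of the ratio per vertex has a simple reason. Each error term in $\widehat G$
has noise on at least one vertex and smaller networks of signal on the rest. If the
best ratio per vertex is large, the network that attains it dominates all its own
error terms.

\section{Theoretical analysis: From network values to the algorithmic threshold}

In Model I we give the entries of $Y_j$ degree $j$. In Model II a polynomial has degree
at most $D$ if each monomial has degree at most $D$ in the $x_s$ and involves at most
$D$ data points. The best overlap at degree $D$ is
\begin{equation}
q_D=\sup_f\Bigl(\frac{\E\|\Pi f\|^2}{\E\|f\|^2}\Bigr)^{1/2},
\end{equation}
where $f$ ranges over nonzero $\R^N$-valued polynomials of the data of degree at most
$D$. The coefficients may depend on the signal, but not on $O$. Random coefficients
independent of $O$ and the data do not change the supremum, so polynomial iterations
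from a random start are included. A constant $f$ gives $\sqrt{P/N}$.

Our first result says that, up to factors depending only on $D$, no polynomial does
better than a constant or a single open network.

\begin{theorem}\label{thm:overlap}
There are an absolute constant $C$ and constants $c_D>0$ such that, for all $N,P,D\ge1$
and every signal in Model I, or in Model II with $n\ge D$,
\[
c_D\min\Bigl\{1,\max_{d(G)\le D}\nu_G\Bigr\}\;\le\;q_D\;\le\;
CD^{3/2}\max\Bigl\{\sqrt{P/N},\ \max_{d(G)\le D}(CD^2)^{d(G)}\nu_G\Bigr\}.
\]
The right inequality does not need $n\ge D$.
\end{theorem}

The proofs of all results are in the Supplementary Material (SM). The left inequality
is a variance computation (SM2). For the right one we integrate by parts in $O$.
Each derivative that falls on the estimator adds one vertex to a network of signal
tensors, and a maximum principle closes the resulting hierarchy (SM3, SM4).
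A compactness argument (SM5) then shows that networks of bounded size determine the
threshold up to any given power of $N$. This gives the main theorem.

\begin{theorem}\label{thm:main}
Fix $\delta,\varepsilon>0$. In Model I fix $k$; in Model II fix $b$ and assume
$n\le N^b$. There are $D_0$ and $c>0$, depending only on these constants, such that
the following holds for all large $N$ and every signal with $P\le N^{1-\delta}$.
\begin{itemize}
\item[(a)] If $\Theta\ge N^{\varepsilon}$, Algorithm~\ref{alg:net} with $D=D_0$ runs
in polynomial time and $\E\|\hat x-\Pi\hat x\|^2\le N^{-c}$.
\item[(b)] If $\Theta\le N^{-\varepsilon}$, then $q_D\le N^{-c}$ for all $D\le N^c$.
\end{itemize}
\end{theorem}

In Model II, $\Theta$ is proportional to $\sqrt n$. The critical sample size is
therefore $n_*=n/\Theta^2$, which depends only on $\varphi$ and $N$. If the rotations of
$E$ that preserve the signal act irreducibly on $E$, and $P$ is known, then in case (a)
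the whole subspace is recovered with vanishing relative error (SM5).

For pure signals the threshold has an intrinsic form. Put
\begin{equation}
\rho(X)=\limsup_{m\to\infty}\ \max_{K\text{ closed},\ |K|=2m}|K(X)|^{1/(2m)} .
\end{equation}
For a matrix this would be Gelfand's formula for the spectral radius.

\begin{proposition}\label{prop:rho}
For a pure signal $\Theta\ge\rho(X)/N^{k/4}$, with equality if $k$ is even or
$P\le\sqrt N$. Moreover $\|G(X)\|_{\op}\le\rho(X)^{|G|}$ for every open $G$ with two legs.
\end{proposition}

We now return to the simple averages of \cite{BCR}. A \emph{positive mixture} is a
finite family of unit vectors $v_\alpha\in E$ with weights $\mu_\alpha>0$. There is no
restriction on the number of spikes or on the sizes of the weights.

\subsection{Case I: $k$ odd}

Let $H^{(t)}(x)=-\langle Y^{(t)}_k,x^{\otimes k}\rangle$, $0\le t<T$, be the landscapes
of $T$ copies. Starting from $x_0=0$, move the centre of mass by
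\begin{equation}\label{eq:agd}
x_{t+1}=x_t-\frac1{kr}\,\E_u\nabla H^{(t)}(x_t+u),\qquad r=N^{k/4}\log N .
\end{equation}
As soon as $\|x_t\|>N^{1/4}$, stop and return $\hat x=x_t/\|x_t\|$. This is the
infinite-replica AGD of \cite{BCR}, stopped early and with two changes: the replicas are
Gaussian, and each step uses its own copy. The expectation is an explicit combination
of partial traces.

\begin{theorem}\label{thm:odd}
Fix an odd $k\ge3$ and $\delta,\varepsilon>0$. There is a constant $T$ with the following
property. Let $X=\sum_\alpha\mu_\alpha v_\alpha^{\otimes k}$ be a pure positive mixture in
Model I, with $P\le N^{1-\delta}$ and all $\langle v_\alpha,v_{\alpha'}\rangle\ge0$.
If $\Theta\ge N^\varepsilon$, then with probability $1-o(1)$ the iteration
\eqref{eq:agd} stops within $T$ steps and $\|\hat x-\Pi\hat x\|=O(1/\log N)$.
\end{theorem}

The reason is that every network of such a signal is dominated by a spanning tree, and
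the iteration dominates all trees (SM6).

\subsection{Case II: $k$ even}

Here the correlations between the spikes are arbitrary, and $\Theta$ has a closed form.

\begin{theorem}\label{thm:even}
Let $X_j=\beta_j\sum_\alpha\mu_\alpha v_\alpha^{\otimes j}$ for a positive mixture, with
$\beta_j=0$ for odd $j$, and let $M=\sum_\alpha\mu_\alpha v_\alpha v_\alpha^\top$. Then
\[
\Theta=\|M\|_{\op}\,\sup_j|\beta_j|N^{-j/4}.
\]
For a pure signal in Model I with $\beta_k=1$ and $k$ fixed, if $\Theta\to\infty$ then
the lowest unit eigenvector $\hat x$ of the averaged Hessian of
$-\langle Y_k,x^{\otimes k}\rangle$ satisfies $\|\hat x-\Pi\hat x\|=O(1/\Theta)$ with
probability $1-o(1)$.
\end{theorem}

By Theorem~\ref{thm:main}(b), when $P\le N^{1-\delta}$ no estimator of degree
$N^{o(1)}$ improves on these two algorithms by a power of $N$, for any signal in their
respective classes.

\section{Examples}

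\begin{itemize}
\item \emph{Averaging works below the unfolding scale.}
Unfolding methods need an unfolding of $X$ of operator norm about $N^{k/4}$
\cite{BHH,ZX,LCC}. Let $k$ be even and spread the spikes uniformly over the sphere of
$E$; by Carath\'eodory's theorem this is a finite mixture. If $M=\sigma I_E$, then
$\|X\|\asymp\sigma P^{1-k/4}$. The averaged Hessian succeeds at $\sigma\gg N^{k/4}$.
For $k\ge6$ every unfolding is then still too small, by a factor of order at least
$P^{(k-4)/4}$ at the threshold.

For $k=3$ take $X=\sigma(\sum_{i\le P}e_i^{\otimes3}+\bar e^{\otimes3})$ with
$\bar e=P^{-1/2}\sum_ie_i$. Its unfolding has norm at most $2\sigma$. Since
$X(\tr X,\bar e,\bar e)\ge\sigma^2\sqrt P$, Proposition~\ref{prop:rho} gives
$\rho\ge\sigma P^{1/4}$. Thus \eqref{eq:agd} succeeds for
$\sigma\ge N^{3/4+\varepsilon}P^{-1/4}$ and $P\le N^{1-\delta}$.

\item \emph{Wide two-layer teachers.}
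In Model II let $\varphi(z)=\sum_\alpha\mu_\alpha g(\langle v_\alpha,z\rangle)$, with
$\mu_\alpha>0$ and $|\varphi|\le1/2$. Suppose that $g$ is a fixed even function in
Gaussian $L^2$ whose first nonzero normalized Hermite coefficient of positive order is
$g_k$. For large $N$, Theorem~\ref{thm:even} gives
\[
n_*=\frac{N^{k/2}}{g_k^2\,\|M\|_{\op}^2},
\]
whatever the width and the correlations between the neurons.

\item \emph{Plain averaging can be blind.}
All partial traces of $X=\sigma\operatorname{Re}(e_1+ie_2)^{\otimes k}$ vanish. For
$k\ge3$ the averaged gradient and Hessian at the origin then do not depend on the
signal, although $\rho\asymp\sigma$. So the prediction of \cite{BCR} cannot hold for all
signals. This obstruction was noted in \cite{DLB}, and unfolding removes it.

\item \emph{No finite list of matrices is enough.}
One might hope that the threshold is given by partial traces, unfoldings and finitely
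many further network matrices. This is false already for $k=3$.
\end{itemize}

\begin{theorem}\label{thm:hier}
For every $m$ there are $C,c>0$ and pure cubic signals $X$ with arbitrarily large $P$
such that $\rho(X)\ge P^{c}$, while $\|G(X)\|_{\op}\le C$ for every open $G$ with
$|G|\le m$ and every division of its legs into nonempty sets of row and column indices.
\end{theorem}

Take $N=P^2$ and multiply this signal by $N^{3/4}P^{-c/2}$. All the matrices in the
theorem are then smaller than $N^{3|G|/4}$ by a power of $N$, and yet
Algorithm~\ref{alg:net} succeeds.

\section{Conclusions and discussion}

Averaging over independent replicas reaches the low-degree threshold, up to
$N^{o(1)}$, for every signal with $P\le N^{1-\delta}$ in our two models, provided that
one averages products of derivatives. For the positive mixtures of
Theorems~\ref{thm:odd} and~\ref{thm:even}, the gradient and the Hessian already suffice.

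Several questions are left open. We locate the point where the first direction
appears. For a signal with several scales, the weaker directions should have thresholds
of their own. We do not determine constants, or the exact trade-off between degree and
signal strength. In Model II our lower bound needs label noise. Finally, we have not
shown that Theorem~\ref{thm:odd} holds without splitting the data.

\begin{thebibliography}{99}\small
\bibitem{MR} A. Montanari, E. Richard. A statistical model for tensor PCA.
arXiv:1411.1076.
\bibitem{BCR} G. Biroli, C. Cammarota, F. Ricci-Tersenghi. How to iron out rough
landscapes and get optimal performances: Averaged Gradient Descent and its application
to tensor PCA. arXiv:1905.12294.
\bibitem{BHH} G. Ben Arous, D. Z. Huang, J. Huang. Long random matrices and tensor
unfolding. arXiv:2110.10210.
\bibitem{HSSS} S. Hopkins, T. Schramm, J. Shi, D. Steurer. Fast spectral algorithms
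from sum-of-squares proofs. arXiv:1512.02337.
\bibitem{ADGM} A. Anandkumar, Y. Deng, R. Ge, H. Mobahi. Homotopy analysis for tensor
PCA. arXiv:1610.09322.
\bibitem{DS} A. Das, T. Schramm. Averaged annealed Markov chains achieve the
algorithmic threshold for tensor PCA, I and II. arXiv:2610.16705, arXiv:2610.38206.
\bibitem{ZX} A. Zhang, D. Xia. Tensor SVD: statistical and computational limits.
IEEE Trans. Inf. Theory 64 (2018).
\bibitem{LCC} H. Lebeau, F. Chatelain, R. Couillet. A random matrix approach to
low-multilinear-rank tensor approximation. arXiv:2402.03169.
\bibitem{SW} T. Schramm, A. Wein. Computational barriers to estimation from low-degree
polynomials. Ann. Statist. 50 (2022).
\bibitem{KMW} D. Kunisky, C. Moore, A. Wein. Tensor cumulants for statistical inference
on invariant distributions. arXiv:2404.18735.
\bibitem{FS} D. Fu, Y. Sohn. Low-degree estimation thresholds in planted hypergraphs
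and tensor PCA. arXiv:2605.30113.
\bibitem{Wein} A. Wein. Average-case complexity of tensor decomposition for low-degree
polynomials. STOC 2023.
\bibitem{MW} A. Moitra, A. Wein. Spectral methods from tensor networks. STOC 2019.
\bibitem{CGM} B. Collins, A. Guionnet, E. Maurel-Segala. Asymptotics of unitary and
orthogonal matrix integrals. Adv. Math. 222 (2009).
\bibitem{Tro} E. Troiani, Y. Dandi, L. Defilippis, L. Zdeborov\'a, B. Loureiro,
F. Krzakala. Fundamental computational limits of weak learnability in high-dimensional
multi-index models. arXiv:2405.15480.
\bibitem{DLB} A. Damian, J. D. Lee, J. Bruna. The generative leap: sharp sample
complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.
\bibitem{LM} H. Latourelle-Vigeant, T. Misiakiewicz. Statistical-computational
trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.
\bibitem{Oko} K. Oko, Y. Song, T. Suzuki, D. Wu. Learning sum of diverse features.
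COLT 2024.
\bibitem{LEC} A. Lempel, S. Even, I. Cederbaum. An algorithm for planarity testing of
graphs. In \emph{Theory of Graphs}, 1967.
\bibitem{MS} J. Mingo, R. Speicher. Sharp bounds for sums associated to graphs of
matrices. J. Funct. Anal. 262 (2012).
\bibitem{CFI} J.-Y. Cai, M. F\"urer, N. Immerman. An optimal lower bound on the number
of variables for graph identification. Combinatorica 12 (1992).
\end{thebibliography}

\newpage
\section*{\Large Supplementary Material}

\section*{SM1: Elementary facts on networks}

We use three operations.

\emph{Splitting.} Partition the vertices of $G$ and cut every edge between different
parts into two legs. By the Cauchy--Schwarz inequality, $\|G(X)\|$ is at most the product
of the norms of the resulting networks.

\emph{Doubling.} If $G$ is open, gluing two copies of $G$ along corresponding legs gives
a closed network of value $\|G(X)\|^2$.

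\emph{Opening.} Cut one edge of a closed network $K$. This gives either one open network
with two legs or two open networks with one leg. Using $|\tr A|\le\sqrt N\|A\|$ in the
first case and Cauchy--Schwarz in the second,
\begin{equation}\label{eq:open}
|K(X)|\le N^{1+d(K)/4}\prod_{G}\nu_G ,
\end{equation}
where $G$ runs over the one or two pieces.

\begin{proof}[Proof of Proposition~\ref{prop:rho}]
By \eqref{eq:open}, $|K(X)|\le N(\Theta N^{k/4})^{|K|}$, so $\rho\le\Theta N^{k/4}$.
If $G$ has two legs and value $A$, then $\tr(AA^\top)^m$ is the value of a closed network
with $2m|G|$ vertices. Hence $\|A\|_{\op}\le\rho^{|G|}$. A closed $k$-regular network has
a cycle, and cutting an edge of this cycle gives $|K(X)|\le P\rho^{|K|}$. By doubling,
\[
\nu_G\le\sqrt P\,N^{-L(G)/4}\,(\rho/N^{k/4})^{|G|}.
\]
The prefactor is at most one if $P\le\sqrt N$ or $L(G)\ge2$. The latter always holds for
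even $k$.
\end{proof}

\section*{SM2: Accuracy of network averages}

\begin{lemma}\label{lem:var}
If $G$ is open and $d(G)\le D$, then $\E[\widehat G\mid O]=O\cdot G(X)$ and
\[
\frac{\E\|\widehat G-O\cdot G(X)\|^2}{N^{(d(G)+L(G))/2}}
\le(2D+1)^D\max_{B\ne\emptyset}\prod_{K}\nu_K^2 .
\]
Here $B$ runs over sets of vertices, and $K$ over the components left when $B$ is
deleted, edges to $B$ becoming legs.
\end{lemma}

\begin{proof}
Condition on $O$ and write each copy as its mean plus centred noise. Expanding gives one
term for each set $B$ of vertices carrying noise. These terms are orthogonal, and
$B=\emptyset$ gives the mean. The term $B$ is multilinear in independent noises of
covariance at most $2D\,I$. Its second moment is therefore at most $(2D)^{|B|}$ times the
squared norm of its tensor of coefficients.

This tensor is the product of the $O\cdot K(X)$ and of one identity matrix for each edge
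inside $B$ and each leg at $B$. It has $L(G)+\sum_{u\in B}\deg u$ indices. An identity
has two indices and norm $N^{2/4}$. Each $K$ is open, with $L(K)$ indices and norm
$\nu_KN^{(d(K)+L(K))/4}$. So the norm of the tensor is
$N^{(d(G)+L(G))/4}\prod_K\nu_K$. Summing over $B$ finishes the proof.
\end{proof}

\begin{proof}[Proof of the left inequality of Theorem~\ref{thm:overlap}]
Consider open networks with $d(G)\le D$. If all have $\nu_G\le1$, choose one maximizing
$\nu_G$. Otherwise choose one with $\nu_G>1$ and as few vertices as possible. In both
cases all $\nu_K$ in Lemma~\ref{lem:var} are at most one. The columns of $\widehat G$ are
polynomials of degree at most $D$, possibly with random coefficients. By Jensen's
inequality $\E\|\Pi\widehat G\|^2\ge\|G(X)\|^2$. Hence
\[
q_D^2\ge\frac{\E\|\Pi\widehat G\|^2}{\E\|\widehat G\|^2}
\ge\frac{\nu_G^2}{\nu_G^2+(2D+1)^D}.\qedhere
\]
\end{proof}

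\section*{SM3: The overlap bound for a single data point}

We prove the right inequality of Theorem~\ref{thm:overlap}. Only the last step depends on
the model. Write $\|F\|_2^2=\E\|F\|^2$. For a large absolute constant $C_0$, put
\[
A=C_0D^{3/2},\qquad\theta=\frac1{C_0^2D^2},\qquad
\eta=\max\Bigl\{\sqrt{P/N},\ \max_{d(G)\le D}\theta^{-d(G)}\nu_G\Bigr\}.
\]
We show that $q_D\le A\eta$. We may assume $A\eta\le1$, so that $\eta\le1$ and
$N\ge A^2$. In SM3 and SM4 the constants in $O(\cdot)$ are absolute and independent of
$C_0$.

\paragraph{Integration by parts.}
Let $\partial_{ia}=\partial/\partial O_{ia}$. The vector fields
$R_{ab}=\sum_i(O_{ia}\partial_{ib}-O_{ib}\partial_{ia})$ generate rotations of the columns
and preserve Haar measure. Set $\cD_{ia}=\sum_bO_{ib}R_{ba}$. A direct computation,
together with $\sum_bR_{ba}O_{ib}=-(N-1)O_{ia}$, gives
\begin{equation}\label{eq:ibp}
\cD_{ia}O_{i'a'}=\delta_{ii'}\delta_{aa'}-O_{ia'}O_{i'a},\qquad
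(N-1)\,\E[O_{ia}h]=\E[\cD_{ia}h].
\end{equation}
If $h$ is a polynomial of degree at most $m$ in $O$, then
\begin{equation}\label{eq:bern}
\sum_{i,a}\E(\cD_{ia}h)^2=2\sum_{a<b}\E(R_{ab}h)^2\le2m(N+m)\,\E h^2 .
\end{equation}
Indeed, $h$ is a sum of matrix coefficients of $(\R^N)^{\otimes m'}$ with $m'\le m$.
On this representation the Casimir operator $-\sum_{a<b}R_{ab}^2$ acts as
$m'(N-1)+2\sum_{s<t}(S_{st}-Q_{st})$. Here $S_{st}$ swaps two factors, and $Q_{st}$ is $N$
times the projector on their invariant vector. Its eigenvalues are thus at most
$m(N+m)$.

\paragraph{Diagrams.}
A \emph{diagram} consists of the following data.
\begin{itemize}
\item A network $\Gamma$, not necessarily connected, with $d(\Gamma)\le D$. It has one
root component and $c(\Gamma)$ other components, open or closed. The root is an open
network or a \emph{bare edge}, which has no vertex, two legs, and the projector on $E$ as
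its value.
\item A tensor-valued polynomial $F$ of the data, of degree at most $D-d(\Gamma)$. In
Model II this bound refers to the degree in the $x_s$; each monomial may involve up to
$D$ data points.
\item A set of $\ell$ \emph{links}, matching distinct legs of $\Gamma$ with distinct
indices of $F$. At least one leg of the root is not linked.
\end{itemize}
Its value is the random tensor
\[
\Psi=\sum F_{i_1\dots i_\ell\,\bullet}\;O_{i_1a_1}\cdots O_{i_\ell a_\ell}\;
\Gamma(X)_{a_1\dots a_\ell\,\bullet}\,,
\]
whose indices are the unlinked indices of $F$ and of $\Gamma(X)$. Its weight is
\[
w=\eta\,\theta^{d(\Gamma)}\,N^{(d(\Gamma)+L(\Gamma))/4+c(\Gamma)}\,(A/\sqrt N)^{\ell}.
\]
Let $\kappa$ be the supremum of $\|\Psi\|_2/(w\|F\|_2)$ over all diagrams with $F\neq0$.
The bare edge with one link to $F=f$ has $\|\Psi\|=\|\Pi f\|$ and $w=A\eta$. So it suffices
to prove $\kappa\le1$.

The definition of $\eta$, and \eqref{eq:open} for closed components, give
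$\|\Gamma(X)\|\le w(\sqrt N/A)^\ell$. Also $\|\Psi\|\le\|\Gamma(X)\|\,\|F\|$ and
$\ell\le d(\Gamma)+1$. Hence $\kappa$ is finite, and diagrams without links have ratio at
most one. We will show that every diagram with a link has ratio at most $\kappa/2$.
Then $\kappa\le\max\{1,\kappa/2\}$, which gives $\kappa\le1$.

\paragraph{The recursion.}
Remove one link and write $\Psi=\sum_{i,a}O_{ia}\Phi_{ia}$. The diagram $\Phi$ has weight
$w\sqrt N/A$. At fixed noise, $\Psi$ is a polynomial in $O$ of degree at most
$\ell+D-d(\Gamma)\le D+1$. By \eqref{eq:ibp},
\begin{equation}\label{eq:sd}
(N-1)\|\Psi\|_2^2=\sum_{i,a}\E\langle\cD_{ia}\Psi,\Phi_{ia}\rangle
+\E\Bigl\langle\Psi,\sum_{i,a}\cD_{ia}\Phi_{ia}\Bigr\rangle .
\end{equation}
We bound each contribution by Cauchy--Schwarz and the definition of $\kappa$, in units of
$(N-1)\|\Psi\|_2\,\kappa w\|F\|_2$. We need a total of at most $1/2$.

(1) By \eqref{eq:bern}, the first sum contributes $O(\sqrt D/A)$.

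(2) In the second sum, $\cD_{ia}$ may act on one of the at most $D$ remaining links. The
term $\delta_{ii'}\delta_{aa'}$ joins two legs and takes a partial trace of $F$. Both
$L(\Gamma)$ and $\ell$ drop by two, and $c(\Gamma)$ does not increase. (A bare edge joined
to another component is absorbed into it, because the signal is supported on $E$.)
The weight is multiplied by at most $\sqrt N/A^2$, and the norm of $F$ by at most
$\sqrt N$. The term $O_{ia'}O_{i'a}$ exchanges two links and changes neither the weight nor
$F$. In total these contribute $O(D/A^2+D/N)$.

(3) Finally $\cD_{ia}$ may act on $F$. In Model I, let $F^{(j)}$ be the gradient of $F$ in
$Y_j$. By the chain rule, the result is obtained as follows:
\begin{equation}\label{eq:ins}
\text{replace $F$ by }\sum_{j\ge1}\langle O\cdot X_j,F^{(j)}\rangle
\text{ and let $\cD_{ia}$ act only on $O\cdot X_j$.}
\end{equation}
Expanding $F$ in Hermite polynomials of the noise, at fixed $O$, shows that
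\begin{equation}\label{eq:Fj}
\|F^{(j)}\|_2\le\sqrt{2D}\,\|F\|_2,\qquad\text{and}\qquad\deg F^{(j)}\le\deg F-j .
\end{equation}
By \eqref{eq:ibp}, each of the $j$ factors $O$ in $O\cdot X_j$ produces two diagrams.
\begin{itemize}
\item In the first, a new vertex of degree $j$ is attached to the leg $a$ and its other
legs are linked. The polynomial is a partial trace of $F^{(j)}$, which costs a factor
$\sqrt N$ in norm. The parameters $(d,L,\ell,c)$ change by $(j,j-2,j-2,0)$, so the weight
is multiplied by $\theta^jA^{j-2}\sqrt N$.
\item In the second, the new vertex is a component on its own. All its legs are linked,
and so is the leg $a$. The polynomial is $F^{(j)}$. The parameters change by $(j,j,j,1)$,
so the weight is multiplied by $\theta^jA^jN$.
\end{itemize}
Both respect the degree constraint by \eqref{eq:Fj}. Since $\theta A=1/(C_0\sqrt D)$, they
contribute $O(\sqrt D\sum_{j\ge1}j(\theta A)^j)=O(1/C_0)$.

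The sum of (1)--(3) is $O(1/C_0)$, which is at most $1/2$ for large $C_0$. This proves
the bound in Model I. \qed

\section*{SM4: The overlap bound for many data points}

Write $x_s=Oz_s$. The pairs $(z_s,y_s)$ are independent of $O$ and play the role of the
noise. Everything in SM3 up to and including (2) is unchanged, and we redo (3).

Let $\gamma$ be the law of a standard Gaussian vector and an independent fair sign. Given
$O$, a data point has density $1+y\varphi(O^\top x)\in[\frac12,\frac32]$ with respect to
$\gamma$. Let $\E_s$ integrate out the point $s$ at fixed $O$, and let $\Delta_s=1-\E_s$.
Given $O$, each of $F,\Phi,\Psi$ is a sum of functions of at most $D$ points. For any such
$h$, the Hoeffding decomposition gives
\begin{equation}\label{eq:es}
\sum_s\|\Delta_sh\|_2^2\le D\|h\|_2^2 .
\end{equation}

The part of $\sum_{i,a}\cD_{ia}\Phi_{ia}$ in which the derivative acts on $F$ is
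$\sum_sU_s$, where
\[
U_s=\sum_{i,i'}J^s_{ii'}\Bigl(\sum_aO_{i'a}\Phi_{ia}\Bigr),\qquad
J^s_{ii'}=x_{s,i'}\frac{\partial}{\partial x_{s,i}}-x_{s,i}\frac{\partial}{\partial x_{s,i'}},
\]
and $O$ is held fixed in these derivatives. We split $U_s=\Delta_sU_s+\E_sU_s$.

\emph{The fluctuating part.} On polynomials of degree at most $D$ in $x_s$, the map
$h\mapsto(J^s_{ii'}h)_{i,i'}$ has squared norm at most $2D(N+D)$ in $L^2(\gamma)$, by the
spectrum of the spherical Laplacian. The $J^s_{ii'}$ are antisymmetric and preserve this
space, so the same bound holds for $(h_{ii'})\mapsto\sum J^s_{ii'}h_{ii'}$. They annihilate
constants, so $\Phi$ may be replaced by $\Delta_s\Phi$ in $U_s$. The bounds on the density
then give $\|U_s\|_2^2\le6D(N+D)\|\Delta_s\Phi\|_2^2$. By \eqref{eq:es},
\[
\Bigl|\sum_s\E\langle\Psi,\Delta_sU_s\rangle\Bigr|
=\Bigl|\sum_s\E\langle\Delta_s\Psi,U_s\rangle\Bigr|
\le D\sqrt{6D(N+D)}\,\|\Psi\|_2\|\Phi\|_2 .
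\]
In the units of SM3 this is $O(D^{3/2}/A)=O(1/C_0)$.

\emph{The mean part.} The law of $(z_s,y_s)$ does not depend on $O$, so $\E_s$ commutes
with the derivative taken through $x_s=Oz_s$. Expanding $\varphi$ in Hermite tensors,
\[
\E_sF=\int F\,d\gamma+n^{-1/2}\sum_{j\ge0}\langle O\cdot X_j,F_{s,j}\rangle,\qquad
F_{s,j}=\int y_s\,h_j(x_s)\otimes F\,d\gamma(x_s,y_s).
\]
Here $X_0=\sqrt n\,\E\varphi(u)$ and the sum is finite. With the other data points fixed,
$O$ appears only in the factors $O\cdot X_j$, $j\ge1$. Hence $\sum_s\E_sU_s$ is given by
\eqref{eq:ins} with $F^{(j)}=n^{-1/2}\sum_sF_{s,j}$.

This is a polynomial of the data. Its degree in the $x_s$ is at most that of $F$ minus
$j$, and its monomials involve at most $D$ points. By Cauchy--Schwarz, Bessel's inequality,
the lower bound on the density and \eqref{eq:es},
\[
\|F^{(j)}\|_2^2\le\sum_s\|F_{s,j}\|_2^2\le2\sum_s\|\Delta_sF\|_2^2\le2D\|F\|_2^2 .
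\]
So \eqref{eq:Fj} holds and the rest of (3) applies. Theorem~\ref{thm:overlap} is proved.
\qed

\section*{SM5: Small networks decide the threshold}

\begin{lemma}\label{lem:compact}
Fix $k,b\ge0$ and $\delta,\varepsilon>0$. Suppose that $P\le N^{1-\delta}$ and that
$\|X_j\|\le N^b$ for $j>k$. There are $D_0$ and $c>0$, depending only on
$k,b,\delta,\varepsilon$, with the following property. If $\nu_G\le N^{-\varepsilon|G|}$
for all open $G$ with $d(G)\le D_0$, then $\nu_G\le N^{-c\,d(G)}$ for all open $G$.
\end{lemma}

\begin{proof}
We may assume $\varepsilon\le\min\{\delta,1/3\}$. Take an integer
$J\ge\max\{k,2,8b/\varepsilon\}$, and set $m=\lceil1/\varepsilon\rceil$ and $D_0=2J^2m$.
We first show that every open $G$ with all degrees at most $J$ satisfies
\begin{equation}\label{eq:low}
\nu_G\le N^{-\varepsilon|G|/2-\varepsilon L(G)/4}.
\end{equation}

Suppose $|G|\le Jm$. If $L(G)\le2$, then \eqref{eq:low} follows from the hypothesis. For
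any number of legs, doubling and \eqref{eq:open} give
\begin{equation}\label{eq:piece}
\|G(X)\|\le N^{1/2+d(G)/4-\varepsilon|G|}.
\end{equation}
This implies \eqref{eq:low} for $L(G)\ge3$, because then $L(G)-2\ge L(G)/3$.

Suppose $|G|>Jm$. A spanning tree has an edge with at least $m$ vertices on each side.
Otherwise we could orient every edge away from a side with fewer than $m$ vertices, and
looking at a sink would give $|G|\le1+J(m-1)$. Cutting such edges repeatedly, we
partition $G$ into connected parts with between $m$ and $Jm$ vertices. By
\eqref{eq:piece}, each part $K$ has norm at most $N^{d(K)/4-\varepsilon|K|/2}$.
Splitting gives \eqref{eq:low}.

Now let $G$ be any open network. Split it into its single vertices $u$ of degree $j_u>J$
and the components $K$ of the rest, which are open. A vertex $u$ with $l_u$ loops has norm
at most $N^bP^{l_u/2}\le N^{b+(1-\varepsilon)l_u/2}$. By \eqref{eq:low},
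$\|K(X)\|\le N^{d(K)/4+(1-\varepsilon)L(K)/4-\varepsilon|K|/2}$. Since
$\sum_KL(K)\le L(G)+\sum_u(j_u-2l_u)$, we obtain
\[
\nu_G\le\prod_KN^{-\varepsilon|K|/2}\prod_uN^{b-\varepsilon j_u/4}.
\]
As $|K|\ge d(K)/J$ and $b\le\varepsilon j_u/8$, the lemma holds with
$c=\varepsilon/(8J)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lemma applies to Model I with $b=0$ and to Model II with $k=0$. Part (b) follows from
it and Theorem~\ref{thm:overlap}, after decreasing $c$.

For (a), apply the lemma with $\varepsilon/4$ to the tensors $N^{-\varepsilon/2}X_j$.
Their value of $\Theta$ exceeds one, so the conclusion fails, and hence so does the
hypothesis. In terms of the original signal,
\begin{equation}\label{eq:tau}
\tau:=\max_{d(G)\le D_0}\nu_G^{1/|G|}\ge N^{\varepsilon/4}.
\end{equation}
In Model II, splitting into single vertices gives $\Theta\le\sqrt n\,N^{-\delta/4}$, so
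$n\ge D_0$ for large $N$.

By Lemma~\ref{lem:var} and Markov's inequality, with probability $1-O(1/\tau)$ all the
networks computed by the algorithm satisfy
\[
\|\widehat G-O\cdot G(X)\|\le\tau^{|G|-1/2}N^{(d(G)+L(G))/4}.
\]
On this event the selected network has $\hat\nu_G^{1/|G|}\ge\tau(1-\tau^{-1/2})$, so
$\hat\nu_G\ge\tau^{|G|}/2$. Therefore
$\|\widehat G-O\cdot G(X)\|\le2\tau^{-1/2}\|\widehat G\|$. The columns of $O\cdot G(X)$ lie
in $OE$. Averaging over the random column, the mean of $\|\hat x-\Pi\hat x\|^2$ is
$\|(I-\Pi)\widehat G\|^2/\|\widehat G\|^2\le4/\tau$. The algorithm evaluates boundedly many
networks of bounded size, so it runs in polynomial time.
\end{proof}

Suppose in addition that the symmetries of the signal act irreducibly on $E$. Let $Z$ be
the selected $O\cdot G(X)$, viewed as a matrix with $N$ rows. By Schur's lemma,
$ZZ^\top=(\|Z\|^2/P)\Pi$. Let $\widehat\Pi$ project on the top $P$ left singular vectors of
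$\widehat G$. Since $Z$ has rank $P$, we have
$\|(I-\widehat\Pi)Z\|\le2\|\widehat G-Z\|$. On the event above it follows that
$\|(I-\widehat\Pi)\Pi\|^2/P=O(1/\tau)$.

\section*{SM6: Positive mixtures of odd order}

We prove Theorem~\ref{thm:odd} with $T=D_0$ from \eqref{eq:tau}. By rotation invariance
we may take $O=I$. By Carath\'eodory's theorem we may represent $X$ with positive weights
on at most $N^k$ of the spikes. Put
$Q_{\alpha\alpha'}=\langle v_\alpha,v_{\alpha'}\rangle\in[0,1]$ and
$\psi(s)=\E(s+g)^{k-1}$ with $g\sim\mathcal N(0,1)$. Since $k-1$ is even,
$\psi(s)\ge1+s^{k-1}\ge1$. The iteration reads
\[
x_{t+1}=x_t+\frac{V(x_t)+\xi_t}{r},\qquad
V(x)=\sum_\alpha\mu_\alpha\psi(\langle v_\alpha,x\rangle)v_\alpha .
\]
Given the past, $\xi_t$ is centred Gaussian with covariance at most
$T\|\E_u(x_t+u)^{\otimes(k-1)}\|^2I$. This expectation is a bounded sum of tensor products
of $(k-1)/2$ factors, each equal to $I$ or $x_t\otimes x_t$. Before stopping, each factor
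has norm at most $\sqrt N$, so the covariance is $O(N^{(k-1)/2})$. Hence, with probability
$1-o(1)$, all executed steps satisfy
\[
\|\xi_t\|=O(N^{(k+1)/4}),\qquad\max_\alpha|\langle v_\alpha,\xi_t\rangle|\le r/T .
\]
We work on this event. Then $\|(I-\Pi)x_t\|=O(N^{1/4}/\log N)$, so the output is accurate
if the iteration stops. Suppose that it has not stopped after $T$ steps. Then
$\|V(x_{T-1})\|\le3rN^{1/4}$.

Let $s_\alpha^t=\langle v_\alpha,x_t\rangle$. All signal increments of $s^t_\alpha$ are
nonnegative, so
\[
s^{t+1}_\alpha\ge r^{-1}\sum_{\alpha'}Q_{\alpha\alpha'}\mu_{\alpha'}\psi(s^t_{\alpha'})-1 .
\]
Set $R=3^{k-1}r$, $p^0_\alpha=0$ and
$p^{t+1}_\alpha=R^{-1}\sum_{\alpha'}Q_{\alpha\alpha'}\mu_{\alpha'}(1+p^t_{\alpha'})^{k-1}$.
By induction on $t$,
\begin{equation}\label{eq:dom}
0\le p^t_\alpha\le s^t_\alpha+1\qquad\text{and}\qquad
(1+p^t_\alpha)^{k-1}\le3^{k-1}\psi(s^t_\alpha).
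\end{equation}

Consider a rooted tree with $m$ vertices, height at most $t$, and at most $k-1$ children
per vertex. Give the root the label $\alpha$. Sum over the other labels, with a factor
$\mu$ for each non-root vertex and a factor $Q$ for each edge. This sum is at most
$R^{m-1}(1+p^t_\alpha)^{k-1}$. Indeed, by induction on $t$, the subtree of a child with $m'$
vertices contributes at most $R^{m'}p^t_\alpha$.

Let $G$ be an open $k$-regular network with $|G|\le T$. Choose a spanning tree rooted at
the vertex carrying the first leg. Every vertex has at most $k-1$ children. The double of
$G$ is a sum over labels with one factor $Q\in[0,1]$ per edge. We bound it by keeping only
the edges of the two spanning trees and the edge made from the first leg. With
\eqref{eq:dom} this gives
\[
\|G(X)\|\le R^{|G|-1}3^{k-1}\|V(x_{T-1})\|\le3R^{|G|}N^{1/4}.
\]
So $\nu_G^{1/|G|}=O(\log N)$ for all these $G$, which contradicts \eqref{eq:tau}. \qed

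\section*{SM7: Positive mixtures of even order}

We use $st$-numberings \cite{LEC}: given an edge $\{s,t\}$ of a 2-connected graph, the
vertices can be ordered with $s$ first and $t$ last so that every other vertex has an
earlier and a later neighbour. The idea of using such an order to write a graph sum as a
product of operators comes from \cite{MS}.

\begin{lemma}\label{lem:bridgeless}
Take a connected bridgeless multigraph on $m$ vertices, a root with a fixed label, and
functions $c_u$ with $|c_u|\le1$. Summing over the labels $\alpha_u$ of the other vertices,
\[
\Bigl|\sum\prod_{u\ne\mathrm{root}}\mu_{\alpha_u}c_u(\alpha_u)
\prod_{\mathrm{edges}\ uu'}\langle v_{\alpha_u},v_{\alpha_{u'}}\rangle\Bigr|
\le\|M\|_{\op}^{m-1}.
\]
\end{lemma}

\begin{proof}
Loops contribute one and can be deleted, and $m=1$ is trivial. Suppose first that there is
no cut vertex. Take an $st$-numbering with $s$ the root (this is trivial if $m=2$).
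Orient all edges forwards, except for the chosen edge $\{s,t\}$, which we regard as leaving
$t$. Since this edge is not a bridge, every non-root vertex $u$ has $p\ge1$ incoming and
$p'\ge1$ outgoing edges. The sum is a matrix element, between unit vectors, of the ordered
product of the operators
\[
\sum_\alpha\mu_\alpha c_u(\alpha)\,v_\alpha^{\otimes p'}(v_\alpha^{\otimes p})^\top,
\]
each tensored with an identity. These have norm at most $\|M\|_{\op}$ by Cauchy--Schwarz,
since $\sum_\alpha\mu_\alpha(v_\alpha v_\alpha^\top)^{\otimes p}\preceq M\otimes I$ for
$p\ge1$.

If there is a cut vertex, choose an end block in which the root is not a non-cut vertex.
Sum over its $m'$ non-cut vertices. By the first case, this gives a function of the label
of the cut vertex bounded by $\|M\|_{\op}^{m'}$. Factor out this bound, absorb the rest into
the weight of the cut vertex (it is a constant if that vertex is the root), and use
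induction on the number of blocks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:even}]
Only networks with even degrees $j_u$ have nonzero value. Such an open $G$ has at least two
legs. Its double has even degrees and hence no bridge. Lemma~\ref{lem:bridgeless} and
$\sum_\alpha\mu_\alpha=\tr M\le P\|M\|_{\op}$ give
\[
\nu_G\le\sqrt{P/N}\,\prod_u|\beta_{j_u}|\,\|M\|_{\op}N^{-j_u/4}.
\]
This is the upper bound on $\Theta$. Conversely, a vertex of degree $j$ with $(j-2)/2$ loops
has value $\beta_jM$. A chain of $m$ such vertices has
$\nu_G\ge N^{-1/2}(|\beta_j|\,\|M\|_{\op}N^{-j/4})^m$, and we let $m\to\infty$.

In the pure case the averaged Hessian is a negative multiple of $OMO^\top+Z$, where $Z$ is
the $(k-2)/2$-fold partial trace of $W_k$. For a unit vector $x$, the Gaussian variable
$x^\top Zx$ has variance at most $N^{(k-2)/2}$. A union bound over a $1/4$-net gives
$\|Z\|_{\op}=O(N^{k/4})$ with probability $1-o(1)$. The top eigenvalue $\lambda$ of
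$OMO^\top+Z$ is at least $\|M\|_{\op}-\|Z\|_{\op}$, and its eigenvector satisfies
$\lambda(I-\Pi)\hat x=(I-\Pi)Z\hat x$. The claim follows.
\end{proof}

\section*{SM8: No finite list of matrices determines the threshold}

We prove Theorem~\ref{thm:hier}. As in lower bounds for graph identification \cite{CFI},
we start from two objects that only large tests can tell apart. Constants may depend on
$m$.

Let $h=m+3$. To a graph on $2h$ vertices associate the tensor
$\sum(e_i+e_{i'})^{\otimes3}$, summed over its edges $\{i,i'\}$. Let $B_+$ come from two
disjoint cycles of length $h$, and $B_-$ from one cycle of length $2h$. Let $K$ be a closed
cubic network. Then $K(B_+)$ is twice a sum over the maps from its vertices to
$\mathbb Z_h$ that send neighbours to equal or adjacent points. Each map has weight $2$ to
the number of edges whose ends have equal images. By lifting to $\mathbb Z_{2h}$, $K(B_-)$
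is the same expression restricted to maps with even winding number along every cycle.

The two values agree if $|K|<h$. They differ if $K$ is a ring of $h$ double edges joined by
single edges, since this ring has a map of winding number one. Let $K_0$ be a closed cubic
network with $K_0(B_+)\ne K_0(B_-)$ and as few vertices as possible. Then $|K_0|>m$.

Let $E$ be the orthogonal sum of a line $\R e_0$ and $2R$ blocks $\R^{2h}$, so that
$P=4hR+1$. Let $B$ be the direct sum of $R$ copies of $B_+$ and $R$ copies of $B_-$. Let $S$
equal $+I$ on the first $R$ blocks, $-I$ on the others, and zero on $e_0$. Define
\[
X=B+e_0^{\otimes3}+R^{-1/2}\,(e_0\otimes S+\text{its two cyclic shifts}).
\]
Expand an open cubic network according to which edges and legs carry the index $0$. In a
nonzero term, each vertex has three, two or no nonzero indices. Call the first kind
$B$-vertices and the second kind couplings. The edges with nonzero indices group these two
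kinds into connected \emph{clusters}, and the term is a tensor product of cluster values and
copies of $e_0$. All nonzero indices of a cluster lie in one block.

A cluster with $p$ couplings and no nonzero leg has value
\[
R^{1-p/2}\bigl(K(B_+)+(-1)^pK(B_-)\bigr).
\]
Here $K$ is obtained by replacing each coupling by a plain edge, and $K(B_\pm)=2h$ if no
vertex remains. We have $p\ge1$, because the network is connected and has a leg. The value
is $O(1)$ if $p\ge2$. It vanishes if $p=1$ and $|K|<|K_0|$.

A cluster with nonzero legs is $R^{-p/2}$ times a direct sum of $2R$ bounded tensors. If it
has both row and column legs, its operator norm is $O(1)$. If it has only one kind, then
$p\ge1$, since otherwise it would be the whole network with all its legs. Its Euclidean norm
is then $O(1)$. This proves $\|G(X)\|_{\op}\le C$ for $|G|\le m$.

Finally, subdivide an edge of $K_0$ with a new vertex, and join this vertex to another new
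vertex carrying two legs. Evaluate the resulting network at $(e_0,e_0)$. The edge between
the two new vertices must carry the index $0$. The term in which all vertices of $K_0$ are
$B$-vertices equals $\sqrt R\,(K_0(B_+)-K_0(B_-))$. In every other term each cluster has
fewer than $|K_0|$ $B$-vertices, so the term is $O(1)$. By Proposition~\ref{prop:rho},
$\rho(X)\ge(c'\sqrt R)^{1/(|K_0|+2)}$ for some $c'>0$ and all large $R$. This is at least
$P^c$ for a suitable $c>0$. \qed

\end{document}
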